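# A ONE-SAMPLE PROOF OF THE DISTRIBUTION-FREE BOUNDS FOR THE RESUBSTITUTION ESTIMATE

Claude

*Autonomous unpublished manuscript*

The inequality of Devroye and Wagner for the resubstitution estimate of a linear discrimination rule is derived from Hoeffding's inequality and one pass of coordinate elimination. The proof needs no second sample, no symmetrization and no count of dichotomies, and it yields a smaller bound. The companion inequalities for nearest-neighbor and histogram rules are also recovered.

## 1. Introduction

Let $(X,\theta),(X_1,\theta_1),\ldots,(X_n,\theta_n)$ be independent pairs with a common law $\nu$ on $\mathbb R^m\times\{1,\ldots,M\}$. The last $n$ pairs form the data $V_n$, and $\nu_n$ is their empirical measure. A discrimination rule is a Borel function $g$ that guesses the state $\theta$ to be $g(X,V_n)$. If $E=\{(x,y):g(x,V_n)\ne y\}$ is its error set, then

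$$L_n=\nu(E)\qquad\text{and}\qquad \hat L_n=\nu_n(E)$$

are its conditional probability of error and its resubstitution estimate. Devroye and Wagner [1] bounded $P\{|L_n-\hat L_n|\ge\epsilon\}$, uniformly in $\nu$, for

(i) linear rules,
(ii) nearest-neighbor rules with a limited number of prototypes, and
(iii) histogram rules.

Our subject is their main theorem, which treats (i). The same proof covers (ii), and a short separate argument for (iii) is included for completeness.

The proof in [1] quotes the inequality of Vapnik and Chervonenkis [2] and the counting theorem of Cover [3]. The shortest complete version known to us has four stages. It introduces a second sample by Jensen's inequality, exchanges points of the two samples at random, bounds the number of ways in which hyperplanes can split $2n$ points, and sums an exponential bound over the splittings. Portier [4] gives a recent treatment of this kind of symmetrization. For finite spaces, Csikós and Mustafa [5] present a proof that replaces symmetrization by an induction over nested samples, but it still requires the count.

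The proof below drops the first two stages and replaces the third by an elimination lemma, proved here in full. The lemma places $E$ between two sets which contain exactly the same data pairs as $E$, and which can be computed from a few observations. Hoeffding's inequality [6] then applies directly to the remaining data.

The ingredients have precedents. The lemma is a dual, algebraic form of the fact that a prism in the vertical decomposition of a hyperplane arrangement in $\mathbb R^D$ is defined by at most $2D$ hyperplanes; see Ezra and Sharir [7] and Ezra, Har-Peled, Kaplan and Sharir [8]. Conditioning on a few observations is the compression argument of Littlestone and Warmuth [9], and is used for hyperplanes through data points in [10, Chapter 4]. That argument controls a rule which is rebuilt from the retained points. Enclosing the error set is what extends it to arbitrary weights. Braverman, Kol, Moran and Saxena [11] construct enclosing sets for halfspaces with the help of Vapnik–Chervonenkis theory, and Hopkins, Kane, Lovett and Moshkovitz [12] give a related lossless compression scheme in the plane. What we contribute is the use of these ideas to prove the theorem of [1].

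## 2. Main Results

Fix a Borel map $\phi=(\phi_0,\ldots,\phi_{m'}):\mathbb R^m\to\mathbb R^{m'+1}$ with $m'\ge1$ and $\phi_0\equiv1$. For $u=(u_1,\ldots,u_M)$ with each $u_j\in\mathbb R^{m'+1}$, let $J_u(x)$ be the smallest $j$ that maximizes the score $u_j\cdot\phi(x)$. A *linear rule* guesses $J_w(X)$, where $w=w(V_n)$ is any Borel function of the data. We take $M\ge2$, since $L_n=\hat L_n=0$ when $M=1$.

**Theorem 1.** *Let $r=2M(m'+1)$. For any linear rule, any $\nu$, any $n\ge1$ and any $\epsilon>0$,*

$$P\{|L_n-\hat L_n|\ge\epsilon\}\le 2\,(2e^4M^2n)^{r}\,e^{-2n\epsilon^2}.\tag{1}$$

*Consequently,*

$$P\{|L_n-\hat L_n|\ge\epsilon\}\le 2(2n)^{m'}e^{-n\epsilon^2/(8M^2)}\le 4M\bigl(1+(2n)^{m'}\bigr)^{M-1}e^{-n\epsilon^2/(8M^2)}.\tag{2}$$

The last expression is the bound of [1]. Atoms, tied scores and degenerate configurations of the data are all permitted. The exponent $2n\epsilon^2$ in (1) is not new: Devroye [13] obtained it for general Vapnik–Chervonenkis classes, using an auxiliary sample of size about $n^2$. Our argument relies on the linearity of the scores and does not give that general result.

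The idea is easiest to see for a threshold on the line. The threshold can slide between the two neighboring observations without changing any decision on the data, so these two observations supply an inner and an outer approximation to the error set. The lemma shows that, in any dimension, two observations for each coordinate of $w$ are enough.

A *reduced nearest-neighbor rule* uses prototypes $(Y_1,\xi_1),\ldots,(Y_K,\xi_K)$ in $\mathbb R^m\times\{1,\ldots,M\}$, where $1\le K\le k$ and $k=k_n$ is not random. Both $K$ and the prototypes are arbitrary Borel functions of the data. The guess is $\xi_j$, where $j$ is the smallest index that minimizes $\|X-Y_j\|$.

**Theorem 2.** *For any reduced nearest-neighbor rule and any $\epsilon>0$,*

$$P\{|L_n-\hat L_n|\ge\epsilon\}\le 4M\bigl(1+(2n)^m\bigr)^{k-1}e^{-n\epsilon^2/(8k^2)}.$$

*If $k\ge2$, the factor before the exponential may be lowered to $2M(2n)^m$.*

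A *histogram rule* has a fixed Borel partition $A_1,\ldots,A_k$ of $\mathbb R^m$ and guesses a data-dependent state $\xi_\ell$ on $A_\ell$. Here $M=\infty$ is allowed.

**Theorem 3.** *For any histogram rule and any $\epsilon>0$,*

$$P\{|L_n-\hat L_n|\ge\epsilon\}\le 2\bigl(\min\{M,\ e^8(1+n/k)\}\bigr)^k\,e^{-2n\epsilon^2}.\tag{3}$$

*Hence the probability is at most each of*

$$\begin{aligned}
g_1&=4k\min\{1+2n,M\}\,e^{-n\epsilon^2/(8k^2)}, & g_2&=2kM\,e^{-2n\epsilon^2/(M^2k^2)},\\
g_3&=4\min\{M^k,2^{2n},(4n/k)^k\}\,e^{-n\epsilon^2/8}, & g_4&=2M^k e^{-2n\epsilon^2/(M^2k)},
\end{aligned}$$

*where the entry $(4n/k)^k$ is omitted if $k>2n$.*

These are the four histogram bounds of [1]. The proviso is absent from the statement there. Some such restriction is necessary, because $(4n/k)^k\to0$ as $k\to\infty$ with $n$ fixed.

## 3. Appendix

Write $p=P\{|L_n-\hat L_n|\ge\epsilon\}$. We assume $\epsilon\le1$, since otherwise $p=0$.

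The only result quoted is Hoeffding's inequality [6]: if $S$ is a sum of at most $n$ independent $[0,1]$-valued random variables and $t>0$, then $P\{\pm(S-\mathbb ES)\ge t\}\le e^{-2t^2/n}$ for either choice of sign. It implies

$$P\{\pm(S-\mathbb ES)\ge n\epsilon-c\}\le e^{4c-2n\epsilon^2},\qquad c\ge0.\tag{4}$$

Indeed, if $n\epsilon>c$ we expand the square, and otherwise the right side is at least 1.

**Lemma.** *Let $r=2D$. There is a Borel map $T:(\mathbb R^D)^r\to(\mathbb R^D)^r$ with the following property. For any $w\in\mathbb R^D$ and any nonempty finite subset $F$ of $H=\{a:a\cdot w\ge0\}$, there are $a_1,\ldots,a_r\in F$, not necessarily distinct, such that the vectors $(b_1,\ldots,b_r)=T(a_1,\ldots,a_r)$ lie in $H$ and every member of $F$ is a nonnegative linear combination of them.*

**Proof.** Let $v_{2j-1}$ be the $j$th unit vector and let $v_{2j}=-v_{2j-1}$. Start with a list of the members of $F$, and perform the following step for $t=1,\ldots,r$. Among the current entries $a$ with $a\cdot v_t>0$, let $b_t$ be one that minimizes $(a\cdot w)/(a\cdot v_t)$. If there is no such entry, let $b_t$ be any entry. Then replace each entry $a$ by

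$$R_t(a)=\begin{cases}a-\dfrac{a\cdot v_t}{b_t\cdot v_t}\,b_t&\text{if }a\cdot v_t>0\text{ and }b_t\cdot v_t>0,\\[2mm] a&\text{otherwise.}\end{cases}$$

The minimality of the ratio keeps all entries in $H$. Steps $2j-1$ and $2j$ make the $j$th coordinate of every entry zero. It remains zero, because later steps subtract only multiples of current entries. Thus each member of $F$ is reduced to $0$ by subtracting nonnegative multiples of $b_1,\ldots,b_r$.

Let $a_t\in F$ be the initial value of the entry chosen at step $t$. Then $b_1=a_1$ and $b_t=R_{t-1}\circ\cdots\circ R_1(a_t)$. Since $R_t$ is determined by $b_t$, this recursion involves neither $w$ nor $F$. It makes sense for arbitrary $a_1,\ldots,a_r$ and defines $T$. Q.E.D.

### Proof of Theorem 1.

Let $D=M(m'+1)$, so that $r=2D$. For $u\in\mathbb R^D$ put $E_u=\{(x,y):J_u(x)\ne y\}$, and define $a(x,j,l)\in\mathbb R^D$ by

$$a(x,j,l)\cdot u=(u_j-u_l)\cdot\phi(x).$$

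A *code* is a list $\tau=(i_t,j_t,l_t,s_t)_{t=1}^r$ with $1\le i_t\le n$, $1\le j_t,l_t\le M$ and $s_t\in\{0,1\}$. There are $(2M^2n)^r$ codes. Given a code, apply $T$ to the $r$ vectors $a(X_{i_t},j_t,l_t)$ to obtain $b_1,\ldots,b_r$. With $\operatorname{sgn}0=0$, set

$$U_\tau=\{u:\operatorname{sgn}(b_t\cdot u)=s_t\text{ for all }t\},\qquad E_\tau^-=\bigcap_{u\in U_\tau}E_u,\qquad E_\tau^+=\bigcup_{u\in U_\tau}E_u .$$

These sets depend on the data only through $X_{i_1},\ldots,X_{i_r}$.

(Membership in $E^\pm_\tau$ is jointly Borel in the point and the data. The condition "$u\in U_\tau$ and $J_u(x)=j$" is a finite system of polynomial equations and inequalities in $(u,b_1,\ldots,b_r,\phi(x))$. Its solution set is $\sigma$-compact, and so is the projection that forgets $u$.)

*The enclosure.* Fix the data, and hence $w$. Apply the lemma to the set $F$ of those vectors $a(X_i,j,l)$ whose inner product with $w$ is nonnegative. The indices of the selected vectors, together with $s_t=\operatorname{sgn}(b_t\cdot w)$, form a code $\tau$ with $w\in U_\tau$.

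Each $a\in F$ equals $\sum_t c_tb_t$ with all $c_t\ge0$. For $u\in U_\tau$, therefore, $a\cdot u$ is positive if some $c_ts_t>0$, and is zero otherwise. Every $a(X_i,j,l)$ or its negative belongs to $F$, so all $u\in U_\tau$ order the scores at each $X_i$ in the same way, ties included. It follows that the three sets $E_\tau^-\subseteq E_w\subseteq E_\tau^+$ contain the same data pairs, and

$$\nu(E_\tau^-)-\nu_n(E_\tau^-)\ \le\ L_n-\hat L_n\ \le\ \nu(E_\tau^+)-\nu_n(E_\tau^+).\tag{5}$$

*The probability.* Now fix a code $\tau$ in advance, and condition on the at most $r$ data pairs that it names. The set $E_\tau^+$ is then fixed, and the other pairs are independent with law $\nu$. Let $S$ count those other pairs that fall in $E_\tau^+$. The named pairs contribute at most $r$ to $n(\nu(E_\tau^+)-\nu_n(E_\tau^+))$. Thus the right side of (5) can reach $\epsilon$ only if $S$ is at least $n\epsilon-r$ below its conditional mean. By (4),

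$$P\{\nu(E_\tau^+)-\nu_n(E_\tau^+)\ge\epsilon\}\le e^{4r-2n\epsilon^2}.$$

The opposite sign in (4) gives the same bound for $P\{\nu(E_\tau^-)-\nu_n(E_\tau^-)\le-\epsilon\}$. Since (5) always holds for some code, summing over the codes proves (1).

*The constants.* For integers $k,n\ge2$ and $d\ge1$ we have $e^4k^2\le2^{4k}$, $2n\le n^{4k}$ and $2k(d+1)\le4kd$. Hence

$$(2e^4k^2n)^{2k(d+1)}\le(2n)^{16k^2d}.\tag{6}$$

Insert (6), with $k=M$ and $d=m'$, into (1). Since $p\le1$,

$$p\le p^{1/(16M^2)}\le2(2n)^{m'}e^{-n\epsilon^2/(8M^2)}.$$

For $n=1$ the last expression exceeds 1. This proves (2). Q.E.D.

### Proof of Theorem 2.

If $k=1$, the rule is one of $M$ constants, and (4) gives $p\le2Me^{-2n\epsilon^2}$, which suffices. If $n=1$, the asserted bounds exceed 1. So let $k,n\ge2$, and repeat the last prototype until there are exactly $k$.

The index of the nearest prototype is $J_w(x)$ for the $k$ scores given by $\phi(x)=(1,x)$ and $w_j=(-\|Y_j\|^2,2Y_j)$. The proof of (1) used only that membership of $(x,y)$ in $E_u$ is decided by $J_u(x)$ and $y$. For each fixed $\lambda\in\{1,\ldots,M\}^k$ it therefore applies, with $k$ scores, to the sets $E_u=\{(x,y):\lambda_{J_u(x)}\ne y\}$. Summing over the $M^k$ possible values $\lambda$ of $(\xi_1,\ldots,\xi_k)$ and using (6), we find

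$$p\le2M^k(2n)^{16k^2m}e^{-2n\epsilon^2}.$$

Thus $p\le p^{1/(16k^2)}\le2M(2n)^me^{-n\epsilon^2/(8k^2)}$. Q.E.D.

### Proof of Theorem 3.

We have $|L_n-\hat L_n|=|\nu(C)-\nu_n(C)|$ with $C=\bigcup_\ell A_\ell\times\{\xi_\ell\}$. There are at most $M^k$ such sets, so $p\le2M^ke^{-2n\epsilon^2}$.

For the other bound, give state $y$ the mass $\nu(A_\ell\times\{y\})$ in cell $\ell$, and divide the states of that cell into groups. A state of mass at least $1/n$ forms its own group. The others are collected in order, a group being closed as soon as its mass reaches $1/n$. This produces at most $1+nP\{X\in A_\ell\}$ groups, and each group with more than one state has mass at most $2/n$. By the inequality of arithmetic and geometric means, there are at most $(1+n/k)^k$ ways to select one group $G_\ell$ in every cell.

For each selection let $C^+=\bigcup_\ell A_\ell\times G_\ell$, and let $C^-$ be the same union restricted to one-state groups. These sets are not random, and $\nu(C^+\setminus C^-)\le2k/n$. Some selection has $C^-\subseteq C\subseteq C^+$, and then

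$$\nu_n(C^-)-\nu(C^-)-2k/n\ \le\ \nu_n(C)-\nu(C)\ \le\ \nu_n(C^+)-\nu(C^+)+2k/n.$$

Applying (4) with $c=2k$ and summing over the selections proves (3).

The bound $g_4$ follows at once. The bounds $g_1$, $g_2$ and $g_3$ follow from (3) and $p\le p^{1/q}$, with $q=16k^2$, $M^2k^2$ and $16$ respectively. For $g_1$ use $\sqrt e<2$. For $g_3$ use $\sqrt e\,(1+x)^{1/16}\le4x$ for $x=n/k\ge1/2$, and note that the entry $2^{2n}$ gives a bound larger than 1. Q.E.D.
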